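# Polynomial-Time Off-Policy Alignment of Autoregressive Linear Policies with Bounded Log Density Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct alignment methods fit the density ratio between a policy and a reference policy to labeled responses. Their consistency guarantees concern global minimizers, but their objectives are non-convex even when only the last layer of an autoregressive model is trained. Density ratio methods also assume that the labeled responses come from the reference policy. We study autoregressive linear policies when the responses come from an unknown logging distribution that covers the reference. Suppose that the target policy is in the class, its sequence-level log density ratio lies in $[-B,B]$, and the feedback follows a known link with slope in $[e^{-B},1]$. For every fixed $B$, we learn the target in Kullback-Leibler divergence in polynomial time. One noisy label or one comparison per prompt suffices, and coverage is needed only for efficiently decidable events. For binary tokens, the exponent of the running time is $O(B^2)$. Conversely, for pointwise labels, statistical query algorithms need exponent $\Omega(B^{1/5})$, and they cannot run in polynomial time if the ratio is only bounded above, even by 2. The same hard instances are solved by convex optimization when the responses are sampled on-policy.

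## 1 Introduction

Direct alignment trains a language model on human feedback without a separate reinforcement learning phase. Direct preference optimization (DPO) does so under the Bradley-Terry model (Rafailov et al., 2023). Direct density ratio optimization (Higuchi and Suzuki, 2025) and relative density ratio optimization (RDRO; Takahashi et al., 2026) need no preference model. RDRO estimates the ratio between the preferred distribution and the reference policy. This ratio is bounded, which Takahashi et al. use to obtain stable gradients and an estimation error bound.

Two gaps separate this guarantee from an algorithm. First, it assumes that the reference policy is a mixture of the preferred and non-preferred data distributions. In effect, the labeled responses must be sampled from the reference, whereas preference datasets are usually generated by other models. Second, it concerns a global minimizer of a non-convex objective.

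These gaps are related. Consider autoregressive linear policies, which describe fine-tuning the last layer of a language model. Under the mixture assumption, supervised fine-tuning on the preferred responses is convex and consistent. Without the assumption, it learns the preferred part of the wrong policy. The labels still determine the desired ratio, but its logarithm contains one log-partition term per token. Fitting it means training a neural network with a hidden unit for each token, on an unknown input distribution.

Our purpose is to determine when this problem can be solved in polynomial time. We show that the range of the density ratio, which RDRO uses for stability, also governs the computational cost. A ratio bounded on both sides forms a bounded martingale along the response. This limits the total nonlinearity of the log-partition terms, however long the response is.

We prove three results for autoregressive linear policies when the target is in the class and the log covers the reference.

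- If the log density ratio is bounded by a constant and the feedback link is known and has slope bounded away from zero, the target can be learned in polynomial time (Theorem 3.1). The logging distribution is unknown, and each prompt needs only one pointwise label or one comparison. To our knowledge, no polynomial-time guarantee was known in this setting.
- If approval probabilities are bounded away from zero, two labeled responses per prompt suffice without a preference model, the mixture assumption, or a prompt-independent approval rate (Corollary 3.2).
- For statistical query algorithms and pointwise labels, the exponent must grow polynomially with the bound on the log ratio, and an upper bound on the ratio alone is not enough (Theorem 3.3). This separates on-policy from off-policy alignment computationally, on instances where both need only polynomially many samples.

## 2 Preliminaries

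### 2.1 Problem Setup

A prompt $x$ lies in a finite set and follows a distribution $p(x)$ that we can sample. A response $y=(y_1,\dots,y_H)$ consists of tokens from a vocabulary of size $V$. Its states are $s_h=(x,y_{<h})$.

We can evaluate a reference policy $p_{\rm ref}(a|s)>0$ and features $\phi(s,a)\in\mathbb R^d$ with $\|\phi(s,a)\|\le1$. Both may depend on the state arbitrarily. Define

$$
p_\theta(a|s)=\frac{p_{\rm ref}(a|s)e^{\langle\theta,\phi(s,a)\rangle}}{\sum_{a'}p_{\rm ref}(a'|s)e^{\langle\theta,\phi(s,a')\rangle}},
\qquad
r_\theta(y|x)=\prod_{h=1}^H\frac{p_\theta(y_h|s_h)}{p_{\rm ref}(y_h|s_h)},
\qquad T_\theta=\log r_\theta .
$$

The target is $p^+=p_{\theta^*}$, where $\|\theta^*\|\le W$ and $W\ge1$. A star on any other quantity denotes its value at $\theta^*$. We write $\mathbb E_{\rm ref}$ for expectation under $p(x)p_{\rm ref}(y|x)$. Divergences between policies are averaged over $p(x)$.

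We treat two kinds of records together. Each has a score $S_\theta$ and an on-policy law $\nu$.

| Feedback | Record $\zeta$ | Score $S_\theta(\zeta)$ | On-policy law $\nu(\zeta)$ |
|---|---|---|---|
| Pointwise | $(x,y)$ | $T_\theta(x,y)$ | $p(x)p_{\rm ref}(y\mid x)$ |
| Pairwise | $(x,y,y')$ | $T_\theta(x,y)-T_\theta(x,y')$ | $p(x)p_{\rm ref}(y\mid x)p_{\rm ref}(y'\mid x)$ |

The log consists of independent pairs $(\zeta_i,z_i)$. The record $\zeta_i$ has an unknown law $\mu$, and $z_i\in[0,1]$ is its label. We cannot request other labels. For known $B,\Gamma\ge1$, we assume the following.

**(A1) Bounded log ratio.** $|T^*(x,y)|\le B$ for all $x,y$. This is required only of the target.

**(A2) Feedback.** We know a function $F:\mathbb R\to\mathbb R$ with $F(0)\in[0,1]$ and slope in $[e^{-B},1]$. Its approximation error is
$$\varepsilon_{\rm app}=\mathbb E_\mu\big[(\mathbb E[z|\zeta]-F(S^*(\zeta)))^2\big].$$

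**(A3) Coverage.** $\nu(A)\le\Gamma\mu(A)$ for every set $A$ of records.

A link needs to satisfy (A2) only on a known interval containing the values of $S^*$, since it can be extended linearly. For example, consider Bradley-Terry comparisons with a reward $R\in[0,R_{\max}]$ and the DPO target $p^+\propto p_{\rm ref}e^{R/\beta}$, where $\beta\le1$. Then $F(t)=\sigma(\beta t)$ for the sigmoid $\sigma$, we have $\varepsilon_{\rm app}=0$, and $B=R_{\max}/\beta+\log(4/\beta)$ suffices.

Running time counts real arithmetic operations, samples, and evaluations of $\exp$, $\log$, $F$, $p_{\rm ref}$ and $\phi$.

### 2.2 Relative Density Ratio Optimization

Let $\eta(x,y)$ be the probability that a response is labeled as preferred, and let $\alpha(x)=\mathbb E_{\rm ref}[\eta\mid x]$. The preferred part of the reference policy is

$$p^+(y|x)=p_{\rm ref}(y|x)\,\eta(x,y)/\alpha(x).\tag{1}$$

Takahashi et al. (2026) assume $p_{\rm ref}=\alpha p^++(1-\alpha)p^-$, where $p^\pm$ generate the two datasets. In our notation, $\alpha(x)=\alpha$ and $\mu=\nu$. Their method minimizes a Bregman divergence between $r_\theta$ and $r^*\le1/\alpha$.

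If $\alpha(x)=\alpha$ is known, then for every logging distribution,

$$\mathbb E[z\mid x,y]=\alpha\,r^*(y|x).\tag{2}$$

When $\eta\ge\gamma>0$, assumptions (A1) and (A2) hold with $F(t)=\alpha e^t$, $\varepsilon_{\rm app}=0$ and $B=\max\{1,\log(1/\gamma)\}$. By Eq. (2), the Bregman risk under $\mu$ can still be estimated, and $\theta^*$ still minimizes it. The difficulty is that this risk is not convex in $\theta$.

## 3 Proposed Method

One can make the problem convex by replacing the log-partition terms with polynomials. A single such approximation needs a degree that grows with the desired accuracy. We instead keep the degree fixed and expand around the current policy, so that the approximation error is a small fraction of the current estimation error.

This relative bound holds under $\nu$ but may fail under $\mu$. We therefore reweight the log until its low-degree moments agree with those of $\nu$.

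### 3.1 Balanced Density Ratio Optimization

For a state $s$, let $\Sigma_s$ be the covariance of $\phi(s,a)$ under $p_{\rm ref}(\cdot|s)$. Define

$$
q_v(s)=v^\top\Sigma_sv,\qquad
N(v)=\mathbb E_{\rm ref}\sum_hq_v(s_h),\qquad
o_v(s)=\max_{a,a'}\langle v,\phi(s,a)-\phi(s,a')\rangle .
$$

Let $Q_v(\zeta)$ be the sum of $q_v$ over the $H$ or $2H$ states of a record. We measure progress by $N(\theta^*-\theta)$ and constrain the iterates through

$$
\kappa_1(\theta)=\mathbb E_{\rm ref}\sum_h\big(o_\theta(s_h)-2B\big)_+,\qquad
\kappa_2(\theta)=\lambda_{\max}\Big(\mathbb E_{\rm ref}\sum_h\Big[\sum_{j\ge h}q_\theta(s_j)-e^{4B}\Big]\Sigma_{s_h}\Big).
$$

Both functions are convex. For $\kappa_2$, this follows by writing the largest eigenvalue as a maximum over unit vectors and using $\Sigma_s\succeq0$.

Fix the current parameter $\theta$. With $u_h(a)=\langle v,\phi(s_h,a)-\mathbb E_{p_\theta(\cdot|s_h)}\phi\rangle$, we have

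$$T_{\theta+v}-T_\theta=\sum_h\Big[u_h(y_h)-\log\mathbb E_{p_\theta(\cdot|s_h)}e^{u_h}\Big].\tag{3}$$

Replace each logarithm by the degree-$k$ polynomial of Lemma B.3, with relative accuracy $\tau=e^{-CB}$ for an absolute constant $C$. This turns $S_{\theta+v}(\zeta)-S_\theta(\zeta)$ into a polynomial in $v$. We write it as $\langle\Psi(\zeta),{\rm mon}(v)\rangle$, where ${\rm mon}(v)$ lists the monomials of degree at most $k$.

Let $I(\zeta)$ indicate that some state of $\zeta$ has $o_\theta(s)>3B$. Let $\Phi(\zeta)$ stack $\Psi(\zeta)$, the coefficients of $v\mapsto Q_v(\zeta)$, and $I(\zeta)$.

Each round uses $n$ fresh labeled records and solves three convex programs. Hats on $\mathbb E_\nu$ and $\kappa_i$ denote estimates from $n$ fresh unlabeled reference samples, and $\xi$ is a small accuracy parameter.

**Balance.** Without reading the labels, solve
$$\min_{w\in[0,\Gamma/n]^n}\Big\|\sum_iw_i\Phi(\zeta_i)\Phi(\zeta_i)^\top-\hat{\mathbb E}_\nu[\Phi\Phi^\top]\Big\|_F.\tag{4}$$

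**Fit.** Let $\bar F$ be an antiderivative of $F$, and put $t_i(c)=S_\theta(\zeta_i)+\langle c,\Psi(\zeta_i)\rangle$. Solve
$$\min_{\|c\|\le(4dW)^k}\ \sum_iw_i\big[\bar F(t_i(c))-z_it_i(c)\big].\tag{5}$$
Let $\hat c$ be the solution and $\hat S=S_\theta+\langle\hat c,\Psi\rangle$.

**Distill.** Clip $\hat S$ to $[-2B,2B]$, and let $\omega$ be the exponential of the result. The next parameter solves
$$\max_{\|\vartheta\|\le W}\ \hat{\mathbb E}_\nu[\omega(\zeta)\,T_\vartheta(x,y)]\quad\text{subject to}\quad\hat\kappa_1(\vartheta)\le\xi,\ \ \hat\kappa_2(\vartheta)\le\xi.\tag{6}$$

The last step is weighted supervised fine-tuning on reference samples. We call the procedure balanced density ratio optimization (BDRO). Appendix A gives pseudocode.

### 3.2 Stability Analysis

All sample weights are bounded: $nw_i\le\Gamma$ and $e^{-2B}\le\omega\le e^{2B}$. The remaining concern is that the errors of $H$ polynomial approximations could accumulate.

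Put $v=\theta^*-\theta$. On a record with $I(\zeta)=0$, the total approximation error is at most $\tau e^{3B}Q_v(\zeta)$. The constraint on $\kappa_2$ gives, up to sampling error,

$$\mathbb E_\nu[Q_v^2]\le32e^{4B}N(v).\tag{7}$$

The left side is quartic in $v$, the right side is quadratic, and the factor does not involve $H$ or $d$. Hence a degree depending only on $B$ makes the mean squared approximation error a small fraction of $N(v)$.

Moreover, $Q_v^2$ is linear in $\Phi\Phi^\top$. Balancing therefore transfers Eq. (7) to the weighted log without a factor of $\Gamma$, although $v$ is unknown. This keeps $\Gamma$ out of the degree.

### 3.3 Statistical Consistency Analysis

**Theorem 3.1.** *Assume $p^+=p_{\theta^*}$ with $\|\theta^*\|\le W$, and assume (A1)–(A3). For $\varepsilon,\delta\in(0,1/2)$, BDRO uses at most*
$$\mathsf T=(2dW)^{O(k)}\,{\rm poly}\big(H,V,\Gamma,1/\varepsilon,\log(1/\delta)\big)$$
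*operations and samples. With probability at least $1-\delta$, it returns $\hat\theta$ with*
$${\rm KL}(p^+\|p_{\hat\theta})\le\varepsilon+e^{O(B)}\Gamma\varepsilon_{\rm app}.$$
*Here $k=O(B^2)$ for binary tokens, and $k=e^{O(B)}$ for every vocabulary. All implicit constants are absolute.*

*The conclusion still holds if (A3) is weakened to $\nu(A)\le\Gamma\mu(A)+1/\mathsf T$ for the sets $A$ that can be decided in $\mathsf T$ operations by a program with arbitrary real constants.*

*Proof sketch.* By Section 3.2, the fitted score has squared error at most $e^{O(B)}\tau^2N(\theta^*-\theta)$, apart from misspecification and sampling error. Distillation converts score error into parameter error at a cost of $e^{O(B)}$. Our choice of $\tau$ makes each round halve $N$. Appendix B gives the full proof. ∎

The weakened coverage condition does not require the log to contain the support of the reference. It is a pseudo-density condition of the kind used in dense model theorems.

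With two responses per prompt, the approval rate may also depend arbitrarily on the prompt.

**Corollary 3.2.** *Suppose that $\eta\ge\gamma$ for a known constant $\gamma>0$, and that the policy in Eq. (1) equals $p_{\theta^*}$ with $\|\theta^*\|\le W$. Suppose that the log contains records $(x,y,y')$ satisfying (A3), with one binary approval label for each response. Then $p^+$ can be learned to KL divergence $\varepsilon$, with probability $1-\delta$, in time polynomial in $d,W,H,V,\Gamma,1/\varepsilon$ and $\log(1/\delta)$. Neither $\alpha(x)$ nor $\mu$ needs to be known.*

*Proof.* Inspect one of the two labels at random. Keep the record if that label is positive, and declare the inspected response the winner. A record is kept with probability at least $\gamma$, so the kept records satisfy (A3) with $\Gamma/\gamma$. Among them, $y$ wins with probability
$$\frac{\eta(x,y)}{\eta(x,y)+\eta(x,y')}=\sigma(S^*).$$
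Both $|T^*|$ and $|S^*|$ are at most $\log(1/\gamma)$, and $\sigma'\ge\gamma/4$ on that range. Apply Theorem 3.1 with $B=\log(4/\gamma)$. ∎

### 3.4 Comparison of On-Policy and Off-Policy Running Times

Consider pointwise labels satisfying Eq. (2). If $\mu=\nu$, the preferred records are samples from $p^+$, and their log-likelihood is concave. Projected gradient ascent then learns $p^+$ in total variation in time ${\rm poly}(d,W,H,V,1/\alpha,1/\varepsilon)$, regardless of $B$ (Rohatgi et al., 2025).

Off-policy, polynomially many samples still suffice if computation is unrestricted. One can fit $\min\{\alpha r_\theta,1\}$ by least squares over a net of the parameter ball and use
$${\rm TV}(p^+,p_\theta)=\mathbb E_{\rm ref}(r^*-r_\theta)_+\le\alpha^{-1}\sqrt{\Gamma\,\mathbb E_\mu\big(\min\{\alpha r_\theta,1\}-\alpha r^*\big)^2}.$$

We now show that the computational cost is different. A statistical query (SQ) algorithm accesses the data, including the prompts, by asking for expectations of functions with values in $[-1,1]$. Each answer may be wrong by a given tolerance (Kearns, 1998). This model includes gradient methods that tolerate such errors in their averaged gradients. The algorithm knows $p_{\rm ref}$, $\phi$ and $\alpha$, and may output any policy.

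**Theorem 3.3.** *There is an absolute constant $C$ with the following property. Let $t\ge C$ be even, let $m\ge e^{Ct^5}$ be an integer, and put $d=t^5m+1$. Choose either*

*(a) $\alpha=2^{-t^4}$ and $\varepsilon=1/10$; or*

*(b) $\alpha=1/2$ and $\varepsilon=2^{-t^4}/10$.*

*There is a family of pointwise instances with binary tokens, a uniform reference, $H\le t^4+1$ and $W\le d$. They satisfy Eq. (2) and (A1)–(A3) with $B=3t^5$ and $\Gamma=e^{6t^5}$. For every SQ algorithm making at most $d^{t/8}$ queries of tolerance $d^{-t/8}$, there are an instance in the family and valid answers for which its output satisfies ${\rm TV}(p^+,\hat p)\ge\varepsilon$ with probability at least $0.9$.*

*Proof sketch.* Each token's logit is a sum of $t$ hidden prompt coordinates, and its log-partition term is correlated with their parity. By controlling these parities, the log can make $T^*$ very high or very low without changing any low-degree moment. We use this freedom to cancel the low-degree signal in the labels exactly while preserving coverage. Appendix C gives the full proof. ∎

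Fix $t$ and let $m$ grow, so that only $d$ and $W$ change. Part (a) forces an exponent of $\Omega(B^{1/5})$ even at constant accuracy, compared with $O(B^2)$ in Theorem 3.1. Since $t$ is arbitrary, part (b) rules out an SQ algorithm polynomial in $d,W,H,\Gamma,1/\varepsilon$ under the one-sided bound $r^*\le2$.

## 4 Related Work

The closest statistical results are those of Higuchi and Suzuki (2025) and Takahashi et al. (2026). Chen et al. (2025) use the same mixture identity with prompt-dependent rates and on-policy samples. Other analyses of offline alignment allow general classes but assume exact optimization (Song et al., 2024; Huang et al., 2025). Linear rewards and policies that are log-linear in a feature of the whole response lead to convex comparison losses (Zhu et al., 2023; Kim et al., 2026). In an autoregressive policy, the two responses visit different states, so their log-partition terms do not cancel.

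The closest computational results also concern autoregressive linear policies. Rohatgi et al. (2025) study learning them from demonstrations, including hardness under misspecification. Foster et al. (2025) give an efficient algorithm that chooses which responses receive rewards. Our labels are logged in advance, and our hard instances are well specified. Tang et al. (2024) observe empirically that coverage does not fully explain the gap between online and offline alignment. Theorem 3.3 exhibits a computational mechanism for such a gap.

Several of our tools are established:

- Learning through polynomial approximation appears in Shalev-Shwartz et al. (2011), Goel and Klivans (2019) and Rohatgi et al. (2025). Their degrees grow with the accuracy, and their polynomial-time guarantees rely on constant norm bounds.
- Eq. (4) is a form of covariate balancing (Hainmueller, 2012). Related ideas are reweighting against a semi-random adversary (Cheng and Ge, 2018) and moment matching in testable learning (Gollakota et al., 2023).
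- Eq. (5) is the matching loss of Auer et al. (1995), and Eq. (6) is a constrained reward-weighted regression (Peters and Schaal, 2007).
- Eq. (7) adapts the energy inequality for increasing processes (Garsia, 1973). Lemma B.4 uses the duality argument behind the dense model theorem (Reingold et al., 2008).
- The lower bound follows the Fourier and moment-matching approaches to SQ hardness (Blum et al., 1994; Diakonikolas et al., 2017).

What we add is a contraction argument whose degree is independent of accuracy, length and coverage, and a hard logging distribution that retains coverage.

## 5 Conclusion, Limitations, and Future Work

For well-specified autoregressive linear policies with bounded log density ratio, consistent alignment from a log that covers the reference is possible in polynomial time. For pointwise labels, the mixture assumption is not needed for statistical consistency, but dropping it has a provable cost for SQ algorithms.

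The exponents are large, and we do not claim that BDRO is practical. The theorem does not cover training the features. The gap between $B^{1/5}$ and $B^2$ remains open, as does an exponent polynomial in $B$ for large vocabularies. Our lower bound applies only to SQ algorithms and pointwise labels. In particular, we do not know whether pairwise comparisons permit an exponent independent of $B$.

## References

- Auer, Herbster, Warmuth (1995). Exponentially many local minima for single neurons. *NeurIPS*.
- Blum, Furst, Jackson, Kearns, Mansour, Rudich (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*.
- Chen et al. (2025). NFT: Bridging supervised learning and reinforcement learning in math reasoning. arXiv:2505.18116.
- Cheng, Ge (2018). Non-convex matrix completion against a semi-random adversary. *COLT*.
- Diakonikolas, Kane, Stewart (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.
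- Foster, Mhammedi, Rohatgi (2025). Is a good foundation necessary for efficient reinforcement learning? *COLT*.
- Garsia (1973). *Martingale Inequalities*. Benjamin.
- Goel, Klivans (2019). Learning neural networks with two nonlinear layers in polynomial time. *COLT*.
- Gollakota, Klivans, Kothari (2023). A moment-matching approach to testable learning and a new characterization of Rademacher complexity. *STOC*.
- Hainmueller (2012). Entropy balancing for causal effects. *Political Analysis*.
- Higuchi, Suzuki (2025). Direct density ratio optimization: A statistically consistent approach to aligning large language models. *ICML*.
- Huang et al. (2025). Correcting the mythos of KL-regularization. *ICLR*.
- Kearns (1998). Efficient noise-tolerant learning from statistical queries. *JACM*.
- Kim, Yun, Lee, Jun (2026). Coverage improvement and fast convergence of on-policy preference learning. arXiv:2601.08421.
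- Peters, Schaal (2007). Reinforcement learning by reward-weighted regression for operational space control. *ICML*.
- Rafailov et al. (2023). Direct preference optimization. *NeurIPS*.
- Reingold, Trevisan, Tulsiani, Vadhan (2008). Dense subsets of pseudorandom sets. *FOCS*.
- Rohatgi, Block, Huang, Krishnamurthy, Foster (2025). Computational-statistical tradeoffs at the next-token prediction barrier. arXiv:2502.12465.
- Shalev-Shwartz, Shamir, Sridharan (2011). Learning kernel-based halfspaces with the 0-1 loss. *SIAM J. Comput.*
- Song, Swamy, Singh, Bagnell, Sun (2024). The importance of online data: Understanding preference fine-tuning via coverage. *NeurIPS*.
- Takahashi, Iwata, Kumagai, Kanai, Yamada, Nishida, Shinoda (2026). Relative density ratio optimization for stable and statistically consistent model alignment. arXiv:2604.04410.
- Tang et al. (2024). Understanding the performance gap between online and offline alignment algorithms. arXiv:2405.08448.
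- Trefethen (2013). *Approximation Theory and Approximation Practice*. SIAM.
- Zhu, Jordan, Jiao (2023). Principled reinforcement learning with human feedback from pairwise or K-wise comparisons. *ICML*.

## A Pseudocode

**Algorithm 1: Balanced Density Ratio Optimization**

1. Set $\theta=0$.
2. Repeat $J=\lceil C(B+\log(1/\varepsilon))\rceil$ times:
   1. Draw $n$ fresh labeled records, and form $\Psi$ and $\Phi$ at $\theta$.
   2. Compute the weights by Eq. (4).
   3. Compute $\hat S$ by Eq. (5).
   4. Replace $\theta$ by the solution of Eq. (6).
3. Return $\theta$.

Each program is solved to additive accuracy $\xi$. In Eq. (6), the constraints on $\hat\kappa_1$ and $\hat\kappa_2$ may also be violated by $\xi$. These are Lipschitz convex programs over balls or boxes. Projected subgradient methods solve them in time polynomial in their size, radius, Lipschitz constants and $1/\xi$.

## B Proof of Theorem 3.1

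We first prove six lemmas. We write $O^*(\xi)$ for a quantity bounded by $(2dW)^{O(k)}{\rm poly}(H,\Gamma)\,\xi$, and we take $k\ge B$. The hidden factor does not depend on $\xi$ or $n$. Factors written as $e^{O(B)}$ in the error bounds do not depend on $\tau$.

Call $\theta$ *admissible* if $\|\theta\|\le W$ and $\kappa_1(\theta),\kappa_2(\theta)\le3\xi$. Zero is admissible. Since $B\ge1$, Markov's inequality gives $\mathbb E_\nu I\le6\xi$ for admissible $\theta$.

If $o_\theta(s)\le b$, then $p_\theta(a|s)/p_{\rm ref}(a|s)\in[e^{-b},e^b]$. Writing a variance as a minimum of mean squared deviations gives

$$e^{-b}q_v(s)\le{\rm Var}_{p_\theta(\cdot|s)}\langle v,\phi\rangle\le e^bq_v(s).\tag{8}$$

The divergence between $p_\theta(\cdot|s)$ and $p_{\theta+v}(\cdot|s)$ equals $\int_0^1(1-\lambda){\rm Var}_{p_{\theta+\lambda v}}\langle v,\phi\rangle\,d\lambda$. Since $o_\theta(s)$ is convex in $\theta$, the conditions $o_\theta(s),o_{\theta+v}(s)\le3B$ imply

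$$\tfrac12e^{-3B}q_v(s)\le{\rm KL}\big(p_\theta(\cdot|s)\,\|\,p_{\theta+v}(\cdot|s)\big)\le\tfrac12e^{3B}q_v(s).\tag{9}$$

**Lemma B.1.** *At every state $s_h$, we have $o_{\theta^*}(s_h)\le2B$ and $\mathbb E_{\rm ref}[\sum_{j\ge h}q_{\theta^*}(s_j)\mid s_h]\le e^{4B}$. Hence $\kappa_1(\theta^*)=0$, $\kappa_2(\theta^*)\le0$ and $N(\theta^*)\le e^{4B}$.*

*Proof.* The ratio of the prefix probabilities under $p^+$ and $p_{\rm ref}$ is $r^*(s)=\mathbb E_{\rm ref}[r^*\mid s]$. It is a martingale with values in $[e^{-B},e^B]$. As functions of $a$, the quantities $\log r^*(sa)$ and $\langle\theta^*,\phi(s,a)\rangle$ differ by a constant. This proves the first claim.

The logarithm is $e^B$-Lipschitz on this interval, so $q_{\theta^*}(s)\le e^{2B}{\rm Var}_{\rm ref}(r^*(sa)\mid s)$. By orthogonality of martingale increments, the conditional expectation of the sum is at most $e^{2B}{\rm Var}_{\rm ref}(r^*\mid s_h)\le e^{4B}$. The bound on $\kappa_2$ follows by conditioning its $h$-th term on $s_h$. ∎

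**Lemma B.2.** *If $\theta$ is admissible and $v=\theta^*-\theta$, then $\mathbb E_\nu Q_v^2\le32e^{4B}N(v)+O^*(\xi)$.*

*Proof.* Since $q_v\le2q_{\theta^*}+2q_\theta$,
$$\Big(\sum_hq_v(s_h)\Big)^2\le2\sum_hq_v(s_h)\sum_{j\ge h}q_v(s_j)\le4\sum_hq_v(s_h)\sum_{j\ge h}\big(q_{\theta^*}(s_j)+q_\theta(s_j)\big).$$
For $\vartheta\in\{\theta,\theta^*\}$, the definition of $\kappa_2$ gives
$$\mathbb E_{\rm ref}\sum_hq_v(s_h)\sum_{j\ge h}q_\vartheta(s_j)\le e^{4B}N(v)+3\xi\|v\|^2.$$
This proves the claim with constant 8 for one response. Two responses cost a further factor of at most 4. ∎

**Lemma B.3.** *Let $b=5B$ and $\tau=e^{-CB}$. For every distribution $p$ on the vocabulary, one can construct a polynomial $\Lambda_p$ of degree at most $k$ such that*
$$\big|\Lambda_p(u)-\log\mathbb E_pe^u\big|\le\tau\,\mathbb E_pu^2$$
*whenever $\mathbb E_pu=0$ and $\max u-\min u\le b$. Here $k$ is as in Theorem 3.1. The resulting features satisfy $\|\Phi\|=O^*(1)$ and can be computed in time $HV(2d)^{O(k)}$.*

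*Proof.* We use the following consequence of Bernstein's ellipse theorem (Trefethen, 2013, Theorem 8.2). Suppose that a function is analytic and bounded by $M\ge1$ within distance $1/4$ of an interval of length $\ell\ge1$. Then its Chebyshev interpolant of degree $O(\ell\log(2\ell M/\tau'))$ has error at most $\tau'$ on that interval.

For binary tokens, write $p=(p_0,p_1)$ and $t=u(1)-u(0)$. Taylor's formula gives
$$\log\mathbb E_pe^u=(\mathbb E_pu^2)\,G(t),\qquad G(t)=\int_0^1\frac{(1-\lambda)e^{\lambda t}}{(p_0+p_1e^{\lambda t})^2}\,d\lambda .$$
If $|{\rm Im}\,t|\le1/4$, then $|p_0+p_1e^{\lambda t}|\ge\cos(1/4)(p_0+p_1e^{\lambda{\rm Re}\,t})$. Thus $G$ is analytic and bounded by $2e^{b+1}$ within distance $1/4$ of $[-b,b]$. Replacing $G$ by its interpolant with error $\tau$ gives degree $O(B^2)$.

For a general vocabulary, put $\rho=\mathbb E_p[e^u-1-u]\in[0,e^b-1]$, so that $\log\mathbb E_pe^u=\log(1+\rho)$. Since $|u|\le b$, truncating the exponential series at degree $O(B)$ gives a polynomial $\tilde\rho$ with
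$$|\rho-\tilde\rho|\le\frac{\tau}{4b^2}\mathbb E_pu^2\le\frac14,\qquad|\tilde\rho|\le e^b\,\mathbb E_pu^2.$$
The function $\log(1+t)/t=\int_0^1(1+\lambda t)^{-1}d\lambda$ is analytic and bounded by 4 on ${\rm Re}\,t\ge-3/4$. Let $G_0$ be its interpolant on $[-1/2,e^b]$ with error $\tau e^{-b}/2$. Then $\Lambda_p=\tilde\rho\,G_0(\tilde\rho)$ has degree $e^{O(B)}$, and its error is at most
$$2|\rho-\tilde\rho|+|\tilde\rho|\,\tau e^{-b}/2\le\tau\,\mathbb E_pu^2.$$

Both interpolants are bounded by $e^{O(B)}$ on $[-1/2,1/2]$, so their coefficients are at most $2^{O(k)}$. Each $u_h(a)$ in Eq. (3) is linear in $v$, with coefficient $\ell_1$-norm at most $2\sqrt d$. Expanding in the at most $(d+1)^k$ monomials gives the last claim. ∎

**Lemma B.4.** *Fix $\theta$. Suppose that $\nu(A)\le\Gamma\mu(A)+\xi$ for all sets $A=\{\Phi^\top M\Phi>t\}$. Then some function $g$ with values in $[0,\Gamma]$ satisfies*
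$$\big\|\mathbb E_\mu[g\Phi\Phi^\top]-\mathbb E_\nu[\Phi\Phi^\top]\big\|_F=O^*(\xi).$$

*Proof.* The matrices $\mathbb E_\mu[g\Phi\Phi^\top]$ form a compact convex set. With $X_M=\Phi^\top M\Phi$, its distance from $\mathbb E_\nu[\Phi\Phi^\top]$ equals
$$\max_{\|M\|_F\le1}\big\{\mathbb E_\nu X_M-\Gamma\,\mathbb E_\mu(X_M)_+\big\}.$$
Let $K=\max\|\Phi\|^2$. The expression in braces is at most $\int_0^K[\nu(X_M>t)-\Gamma\mu(X_M>t)]\,dt\le K\xi$. ∎

**Sampling errors.** Fix a round and its initial $\theta$. Write $\bar z=\mathbb E[z|\zeta]$. For $n=(2dW)^{O(k)}{\rm poly}(H,\Gamma,1/\xi,\log(J/\delta))$, the following hold together with probability at least $1-\delta/J$.

1. The empirical versions of $\mathbb E_\nu[\Phi\Phi^\top]$, $\mathbb E_\mu[g\Phi\Phi^\top]$ and $\varepsilon_{\rm app}$ have error at most $\xi$.
2. $\|\sum_iw_i(z_i-\bar z_i)\Psi(\zeta_i)\|\le\xi$.
3. The objective and the two constraint functions in Eq. (6) are within $\xi$ of their population values, uniformly over $\|\vartheta\|\le W$.

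The first statement follows from Hoeffding's inequality applied entrywise. For the second, condition on the unlabeled records and the weights. The weights do not depend on the labels, so the summands are independent, centered and of size $O^*(1)/n$. For the third, the samples are independent of $\omega$, and the scalar and matrix summands are bounded and Lipschitz in $\vartheta$ with constants $O^*(1)$. Hoeffding's inequality on a net of the ball suffices. We assume these three events below.

**Lemma B.5.** *If $\theta$ is admissible and $v=\theta^*-\theta$, then*
$$\mathbb E_\nu(\hat S-S^*)^2\le e^{O(B)}\big(\tau^2N(v)+\Gamma\varepsilon_{\rm app}\big)+O^*(\xi).$$

*Proof.* Write $\|f\|_w^2=\sum_iw_if(\zeta_i)^2$. The weights $g(\zeta_i)/n$ are feasible in Eq. (4). Hence every linear function $f$ of $\Phi$ with coefficient norm $O^*(1)$ satisfies

$$\big|\,\|f\|_w^2-\mathbb E_\nu f^2\big|=O^*(\xi).\tag{10}$$

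The vector $c^*={\rm mon}(v)$ is feasible in Eq. (5). Let $\Delta=S^*-S_\theta-\langle c^*,\Psi\rangle$. If $I(\zeta)=0$, then $o_v\le5B$ at all states of $\zeta$, so Lemma B.3 and Eq. (8) give $|\Delta|\le\tau e^{3B}Q_v$. On every record, $|\Delta|=O^*(1)$. Therefore
$$\Delta^2\le\tau^2e^{6B}Q_v^2+O^*(1)\,I.$$
Apply Eq. (10) to $Q_v$ and $I$, and then use Lemma B.2. This yields

$$\max\{\|\Delta\|_w^2,\ \mathbb E_\nu\Delta^2\}\le32\tau^2e^{10B}N(v)+O^*(\xi).\tag{11}$$

Put $D=\langle\hat c-c^*,\Psi\rangle$. Approximate optimality of $\hat c$ and strong convexity of $\bar F$ imply
$$\tfrac12e^{-B}\|D\|_w^2\le\sum_iw_i\big(z_i-F(t_i(c^*))\big)D(\zeta_i)+\xi .$$
Split the residual into $z-\bar z$, $\bar z-F(S^*)$ and $F(S^*)-F(S^*-\Delta)$. The first part contributes $O^*(\xi)$ to the sum. The second has squared weighted norm at most $\Gamma(\varepsilon_{\rm app}+\xi)$. The third is at most $|\Delta|$ in absolute value. The Cauchy-Schwarz and Young inequalities give
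$$\|D\|_w^2\le8e^{2B}\big(\|\Delta\|_w^2+\Gamma\varepsilon_{\rm app}\big)+O^*(\xi).$$
By Eq. (10), the same bound holds for $\mathbb E_\nu D^2$. Since $\hat S-S^*=D-\Delta$, Eq. (11) completes the proof. ∎

**Lemma B.6.** *The solution $\theta'$ of Eq. (6) is admissible, and*
$$N(\theta'-\theta^*)\le4e^{18B}\,\mathbb E_\nu(\hat S-S^*)^2+O^*(\xi).$$

*Proof.* By Lemma B.1 and the third sampling event, $\theta^*$ is feasible, $\theta'$ is admissible, and
$$\mathbb E_\nu[\omega(T_{\theta'}-T^*)]\ge-3\xi.$$
Put $v=\theta'-\theta^*$. Eq. (3) gives $T_{\theta'}-T^*=L-K$, where
$$L=\sum_h\big\langle v,\phi(s_h,y_h)-\mathbb E_{p^+(\cdot|s_h)}\phi\big\rangle,\qquad K=\sum_h{\rm KL}\big(p^+(\cdot|s_h)\,\|\,p_{\theta'}(\cdot|s_h)\big).$$

Under $p^+(\cdot|x)$, the terms of $L$ are martingale differences. Hence $\mathbb E_\nu[e^{S^*}L]=0$. In the pairwise case, this uses that the factor $1/r^*(y'|x)$ is independent of $y$ given $x$. By (A1) and Eq. (8),
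$$\mathbb E_{\rm ref}L^2\le e^B\,\mathbb E_{p^+}\sum_h{\rm Var}_{p^+(\cdot|s_h)}\langle v,\phi\rangle\le e^{4B}N(v).$$

Next, $\omega\ge e^{-2B}$, and Eq. (9) applies at all states except on an event of probability $O(\xi)$. Thus $\mathbb E_\nu[\omega K]\ge\frac12e^{-5B}N(v)-O^*(\xi)$. Since $|S^*|\le2B$, we also have $|\omega-e^{S^*}|\le e^{2B}|\hat S-S^*|$. Combining these facts,
$$\tfrac12e^{-5B}N(v)\le\mathbb E_\nu[(\omega-e^{S^*})L]+O^*(\xi)\le e^{4B}\sqrt{N(v)\,\mathbb E_\nu(\hat S-S^*)^2}+O^*(\xi).$$
Young's inequality proves the claim. ∎

We now prove the theorem. With probability at least $1-\delta$, the sampling events hold in all $J$ rounds. Choose the constant in $\tau=e^{-CB}$ large enough. Lemmas B.5 and B.6 then show that every iterate is admissible and
$$N(\theta'-\theta^*)\le\tfrac12N(\theta-\theta^*)+e^{O(B)}\Gamma\varepsilon_{\rm app}+O^*(\xi).$$
The initial error is at most $e^{4B}$. The chain rule for KL divergence, (A1) and Eq. (9) give
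$${\rm KL}(p^+\|p_{\hat\theta})\le e^{4B}N(\hat\theta-\theta^*)+O^*(\xi)\le e^{8B}2^{-J}+e^{O(B)}\Gamma\varepsilon_{\rm app}+O^*(\xi).$$
Here the responses on which Eq. (9) does not apply contribute $O^*(\xi)$, because each token-level divergence is at most $4W$.

Our choice of $J$ makes the first term at most $\varepsilon/2$. Taking $1/\xi=(2dW)^{O(k)}{\rm poly}(H,\Gamma)/\varepsilon$ does the same for the last term. The sample size and running time follow.

Coverage was used only in Lemma B.4. Enlarge $\mathsf T$, if necessary, so that it exceeds both $1/\xi$ and the cost of deciding a set in that lemma. The weakened coverage condition then suffices. ∎

## C Proof of Theorem 3.3

We first prove three lemmas. In this appendix, $n=t^4$, and expectations without a subscript are uniform. For $u\in\{\pm1\}^{n\times t}$, define
$$j_h=\sum_iu_{h,i},\qquad\chi_h=\prod_iu_{h,i},\qquad f(u)=\sum_{h=1}^ng(j_h),\qquad r=e^f,$$
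where $g(j)=j-\log\cosh j$. The function $g$ is 2-Lipschitz and takes values in $[-2t,\log2]$ on $[-t,t]$. Hence $|f|\le2t^5$ and $r\le2^n$.

**Lemma C.1.** $|\mathbb E[\chi_1g(j_1)]|\ge1/(5\sqrt t)$.

*Proof.* The linear part of $g$ contributes zero. Let $\psi=\log\cosh$ and $D(j)=\psi(j+2)-2\psi(j)+\psi(j-2)\ge0$. Averaging over the last two bits shows that the absolute value equals $\frac14|\mathbb E[\chi'D(j')]|$, where $j'$ and $\chi'$ are the sum and the product of the first $t-2$ bits. Note that $\chi'$ is determined by $j'$.

The sum of $D$ over the even integers telescopes to 4, and $D(0)=2\log\cosh2>2.6$. Zero is the most likely value of $j'$ and has probability at least $1/\sqrt{2t}$. The absolute value is therefore at least $(2.6-1.4)/(4\sqrt{2t})\ge1/(5\sqrt t)$. ∎

**Lemma C.2.** *For large even $t$, there is a function $w\ge e^{-5t^5}$ with $\mathbb Ew=1$ such that neither $w$ nor $wr$ has a nonzero Fourier coefficient of degree $1,\dots,t/2-1$.*

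*Proof.* Let $\mathsf s$ be the sign of $\mathbb E[\chi_1g(j_1)]$, and define the probability densities $P_\pm=\prod_h(1\pm\mathsf s\chi_h)$. Let $\Pi$ be the projection onto degrees below $t/2$. The nonconstant terms of $P_\pm$ have degree at least $t$, so $\Pi(P_\pm q)=q$ whenever $\deg q<t/2$. Counting monomials also gives
$$\|\Pi G\|_\infty\le e^{O(t\log t)}\,\mathbb E|G|\quad\text{for every function }G.\tag{12}$$

Put $\bar f=\mathbb Ef$, $\tilde r=e^{f-\bar f}$ and $\Delta=n/(10\sqrt t)$. Define
$$A_+=\{f\ge\bar f+\Delta\},\qquad A_-=\{f\le\bar f-\Delta\}.$$
By Lemma C.1, the mean of $f$ is at least $\bar f+2\Delta$ under $P_+$ and at most $\bar f-2\Delta$ under $P_-$. Under either law, the first $t-1$ bits of each block are independent and determine the last bit. Changing one of them changes $f$ by at most 8. McDiarmid's inequality gives
$$P_\pm(A_\pm^c)\le\exp\Big(-\frac{2\Delta^2}{64nt}\Big)=e^{-t^2/3200}.$$

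Let $\epsilon_0=e^{-5t^5}$. We seek $w$ of the form
$$w=P_-\mathbf 1_{A_-}q_-+P_+\mathbf 1_{A_+}q_+/\tilde r+\epsilon_0,\qquad\deg q_\pm<t/2 .$$
The equations $\Pi w=\Pi(w\tilde r)=1$ are equivalent to
$$
\begin{aligned}
q_-&=1+\Pi\big(P_-\mathbf 1_{A_-^c}q_--P_+\mathbf 1_{A_+}q_+/\tilde r-\epsilon_0\big),\\
q_+&=1+\Pi\big(P_+\mathbf 1_{A_+^c}q_+-P_-\mathbf 1_{A_-}q_-\tilde r-\epsilon_0\tilde r\big).
\end{aligned}
$$
By Eq. (12), the linear part of this system has norm at most $e^{O(t\log t)}(e^{-t^2/3200}+e^{-\Delta})\le1/4$ in the supremum norm. Since $\tilde r\le e^{4t^5}$, the terms containing $\epsilon_0$ have norm at most $1/4$.

The system is therefore a contraction, and its fixed point satisfies $\|q_\pm-1\|_\infty\le2/3$. Hence $q_\pm>0$ and $w\ge\epsilon_0$. The two equations give the remaining claims. ∎

A prompt will be an array $x\in\{\pm1\}^{n\times t\times m}$. A secret $\iota:[n]\times[t]\to[m]$ selects the bits $x_\iota=(x_{h,i,\iota(h,i)})_{h,i}$.

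**Lemma C.3.** *Let $|\varphi(x,y)|\le1$ and $|G(\cdot,y)|\le M$. Suppose that, for every $y$, the function $G(\cdot,y)$ has no Fourier terms of degree below $\ell$. For a uniformly random secret,*
$$\mathbb E_\iota\Big(\mathbb E\big[\varphi(x,y)G(x_\iota,y)\big]\Big)^2\le M^2m^{-\ell}.$$

*Proof.* By Jensen's inequality, it suffices to fix $y$. By Cauchy-Schwarz, the square is at most $M^2\sum_A\hat\varphi(A)^2$, where $A$ ranges over the sets of at least $\ell$ selected coordinates. A fixed set $A$ is selected with probability at most $m^{-|A|}$. Parseval's identity completes the proof. ∎

**Instances for part (a).** Take $H=n$, tokens in $\{\pm1\}$, and the uniform reference. At step $h$, let $\phi(s_h,a)$ equal $a\,x_{h,\cdot,\cdot}/\sqrt{tm}$ in block $h$ and zero elsewhere. The last of the $d$ coordinates is unused. Let $\theta^*$ equal $\sqrt{tm}$ on the selected coordinates and zero elsewhere. Then $\|\theta^*\|=t^3\sqrt m\le d$, and
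$$r^*(y|x)=r(u),\qquad u_{h,i}=y_h\,x_{h,i,\iota(h,i)}.$$

Let $\mu$ have density $w(u)$ with respect to the uniform law on $(x,y)$. Let $p(x)$ be its prompt marginal, with density $\bar w(x_\iota)$. Draw $z$ from the Bernoulli distribution with mean $\alpha r(u)$, where $\alpha=2^{-n}$.

Since $\mathbb Ew=1$, both $w$ and $\bar w$ are at most $M=2^{t^5}$. Thus $\nu/\mu=\bar w/w\le e^{6t^5}$. All approval probabilities are at least $e^{-3t^5}$. By Section 2.2, assumptions (A1)–(A3) hold with the stated parameters.

**The queries.** Let the null law have uniform $(x,y)$ and an independent label with mean $\alpha\mathbb E[wr]$. For a query $\varphi(x,y,z)$, the difference between its true and null expectations is
$$\mathbb E\big[\varphi(x,y,0)(w-1)\big]+\mathbb E\big[(\varphi(x,y,1)-\varphi(x,y,0))\,\alpha(wr-\mathbb E[wr])\big].$$
By Lemmas C.2 and C.3, its mean square over $\iota$ is at most $9M^2m^{-t/2}$.

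Fix the algorithm's randomness, and run it with the null expectations as answers. This fixes its queries and its output $\hat p$ independently of $\iota$. By Markov's inequality and a union bound, the fraction of secrets for which some answer is invalid is at most
$$9M^2m^{-t/2}d^{3t/8}\le0.01,$$
where we used $m\ge e^{Ct^5}$.

**The output.** Put $U(x)=\sum_ix_{1,i,\iota(1,i)}$, so that $|U|=|j_1|$. Since $w$ matches the uniform moments through degree four, $\mathbb E_pU^2=t$ and $\mathbb E_pU^4\le3t^2$. By Cauchy-Schwarz, $U\ne0$ with probability at least $1/3$. Since $U$ is even,
$$\mathbb E_{p^+}[y_1\,{\rm sign}\,U]=\mathbb E_p\tanh|U|\ge\tfrac13\tanh2>0.32.$$

Under $\hat p$, the same expectation equals $\mathbb E[\varphi(x)\,\bar w(x_\iota)\,{\rm sign}\,U]$, where $\varphi(x)=\mathbb E_{\hat p}[y_1|x]$. Negating the first block preserves $\bar w$ and reverses ${\rm sign}\,U$, so their product has mean zero. By Lemma C.3 with $\ell=1$, this expectation has mean square at most $M^2/m$ over $\iota$. It exceeds $0.1$ for at most a $0.01$ fraction of secrets.

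For at least a $0.98$ fraction of secrets, the answers are therefore valid and ${\rm TV}(p^+,\hat p)\ge(0.32-0.1)/2>1/10$. Let the oracle return the null expectation whenever it is valid, and the true expectation otherwise. Averaging over the algorithm's randomness gives a fixed secret for which the failure probability is at least $0.9$. This proves (a).

**Part (b).** Put $\rho=2^{-n}$, and prepend a token $y_0$ that is uniform under the reference. Give it the feature $a$ in the unused coordinate. Set that coordinate of $\theta^*$ to $\frac12\log\frac{\rho}{1-\rho}$, so that $p^+(y_0=1)=\rho$ and still $\|\theta^*\|\le d$. After $y_0=1$, use the features of part (a). After $y_0=-1$, use zero features.

The ratio is $2\rho\,r(u)$ on the first branch and $2(1-\rho)$ on the second, so it is at most 2. With $\alpha=1/2$, the approval probability is that of part (a) on the first branch and $1-\rho$ on the second.

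In the log, let $y_0$ be an independent fair sign, and draw the remaining variables as in part (a). The same $B$ and $\Gamma$ apply. A labeled record can be generated from one of part (a) without knowing the secret, so the bound on the queries is unchanged.

Finally, consider the statistic $\mathbf 1\{y_0=1\}\,y_1\,{\rm sign}\,U$. Its expectation under $p^+$ exceeds $0.32\rho$. By Lemma C.3, its expectation under $\hat p$ exceeds $0.1\rho$ for at most a $100M^2/(\rho^2m)\le0.01$ fraction of secrets. Hence ${\rm TV}(p^+,\hat p)\ge\rho/10$ with the same probability as before. ∎
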